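\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Ptar}{\mathbf P_{\rm tar}}
\newcommand{\Ppair}{\mathbf P_{\rm pair}}
\newcommand{\Pfil}{\mathbf P_{\rm fil}}

\title{Reproducing Higher-Order Population Dynamics\\
with a Pairwise Discrete-Event Simulation Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discrete-event models learned from population data can contain events with three or more participants, and random fluctuations seem to offer a way to check that such events are real. Known reductions to pairwise interactions leave this possibility open, because they either preserve only the deterministic dynamics or need rate constants that tend to infinity. In this paper, we show that one fixed pairwise network with hidden populations can reproduce the fluctuations too, down to the time and type of every event. Given a mass-action system of any order, a time horizon and a compact set of positive initial conditions, we construct a network with at most two reactants per rule, independent of the system size $\Omega$, whose event log is within squared Hellinger distance $O(1/\Omega)$ of the original. Telling the two apart therefore takes at least order $\Omega$ completely recorded experiments. We also show that exact reproduction is impossible in general.
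\end{abstract}

\section{Introduction}

Many models of collective behavior contain events with three or more participants. Examples are autocatalysis in chemical oscillators, group contagion in social networks, and competition modified by a third species. When such a model is offered as an explanation, we want to know whether the group event is a real mechanism or a summary of pairwise encounters that nobody observed. Average trajectories are weak evidence on this point. Fluctuations look more promising, since every event leaves a mark on the noise and every hidden population adds noise of its own.

Shen, Yang, Gao and Dong \cite{shen} learn production rules from population data by maximizing an extended Kalman filter likelihood. They present the ability to learn hyper-edges, as opposed to dyads, as an advantage of the discrete-event model. To argue that the model is expressive, they also let an observed variable be the difference of two latent populations. Together these features raise a question: \emph{once latent populations are allowed, can observations show that a hyper-edge is present?}

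In this paper, we show that they cannot, unless the number of experiments grows in proportion to the population size. This holds even for an observer who records every event of the target model without error. We construct a pairwise network in which all populations have the same order of magnitude and every individual interacts at a bounded rate. The network solves the Riccati equation of the observer's Kalman filter and uses the solution to cancel what each event would reveal about the hidden noise.

One approach to lowering the order of interactions is to add variables for monomials. This turns a polynomial differential equation into a quadratic one \cite{kerner}, and even into a Lotka--Volterra system \cite{brenig}. Without added variables, Calleja-Solanas et al.\ \cite{calleja} recently found higher-order ecological systems whose trajectories are closely fitted by pairwise models. In comparison with these deterministic results, we match the law of the stochastic process. This takes more than a change of variables: the usual term-by-term implementation of a quadratic system can be exposed by its noise (Proposition~\ref{prop:naive}).

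Another approach is to split a group event into steps joined by short-lived intermediates \cite{wilhelm}. The closest earlier result is due to Plesa \cite{plesa}. For a reaction of order $n$ on a bounded state space, he approximates the distribution at each time in a finite interval with error $O(\epsilon^{1/(n-1)})$, using rate constants as large as $1/\epsilon$. That result applies to small populations, and ours does not. In comparison, our error tends to zero with the rate constants held fixed, and it controls the whole path.

When all species are observed, identifiability is understood for the jump process \cite{enciso} and for its Langevin approximation \cite{faul}. For apparent higher-order effects, a recent review \cite{perez} names interventions, observation of hidden variables, and fine time resolution as ways to find the mechanism. We show that time resolution alone is not enough. Our proof uses several known ideas. The observed intensity of a partly hidden process is given by a filter \cite{snyder,bronstein}. In special cases the filter collapses and the output is Markov \cite{burke,rogers}. Riccati equations with a prescribed gain come from stochastic realization theory \cite{lindquist}. Signed variables can be stored in two populations \cite{oishi,shen}, and events with cancelling drifts can shape noise \cite{noise,shen}.

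\section{Discrete Event Representations with Hidden Populations}

A \textbf{stochastic kinetic model}, our target, has $M$ species and $V$ events. Event $v$ changes the populations by $\delta_v\in\R^M$ and has rate function
\[
h_v(x)=c_v\prod_{i=1}^M x_i^{\alpha_v^{(i)}},\qquad c_v>0 .
\]
As in \cite{shen}, the multiplicities need not be integers. Let $S=(\delta_1,\dots,\delta_V)$ and let the integer $\Omega$ be the system size. The populations are $X(t)=\Omega x_0+SN(t)$, where $N_v$ counts events of type $v$ and has intensity $\lambda_v^\Omega(X(t-))$. We assume that
\begin{equation}\label{eq:target}
\lambda_v^\Omega(\Omega x)=\Omega h_v(x)+O(1)
\end{equation}
uniformly on compact subsets of $(0,\infty)^M$. This covers rates written with powers and with falling factorials. The behavior at the boundary will not matter. The large-population limit is the rate equation $\dot x=Sh(x)$.

A \textbf{pairwise network} is a finite list of production rules with non-negative integer coefficients and at most two reactants each. As usual for bimolecular networks, the number of products is unrestricted. If $Z_i$ are the populations, a rule with rate constant $\kappa$ fires at rate
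\[
\kappa\Omega,\qquad \kappa Z_i,\qquad \kappa Z_iZ_j/\Omega\qquad\text{or}\qquad \kappa Z_i(Z_i-1)/\Omega,
\]
according to its reactants. Some rules carry a label in $\{1,\dots,V\}$, and the others are \emph{silent}. We write $r\in v$ if rule $r$ has label $v$.

An \textbf{event log} is the list of times and labels of the non-silent events in $[0,T]$, with processes stopped if they explode. Let $\Ptar$ and $\Ppair$ be its laws in the two models. The log determines the path $X=\Omega x_0+SN$. If $S$ and $\Omega x_0$ are integral, we can realize this path inside the pairwise network as a difference $X^+-X^-$ of inert populations: each rule with label $v$ also produces the positive and negative parts of $\delta_v$. Some such readout is needed, because a pairwise rule cannot remove three individuals. For real $S$, one inert counter per label gives an affine readout.

\section{Methodology}

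In this section, we state the reproduction theorem and reduce it to a condition on the gain of an extended Kalman filter.

\subsection{Problem Definition}

Fix $T>0$ and a compact set $\mathcal X_0\subset(0,\infty)^M$ such that every solution $x(t)$ of the rate equation starting in $\mathcal X_0$ exists and stays positive on $[0,T]$. We look for one pairwise network that makes
\[
d_H^2(\Ptar,\Ppair)=\int\bigl(\sqrt{d\Ptar}-\sqrt{d\Ppair}\bigr)^2
\]
small for all large $\Omega$. A hidden population of size $\Omega$ typically perturbs the event rates by a relative amount $\Omega^{-1/2}$. The log has order $\Omega$ events, which is enough to detect a perturbation of that size. So the hidden noise has to be cancelled.

\begin{thm}\label{thm:main}
For every target model, $T$ and $\mathcal X_0$ as above, there are a pairwise network and a constant $C$ with the following property. For every $\Omega$ and every $x_0\in\mathcal X_0$, the network has a finitely supported initial distribution for which
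\[
d_H^2(\Ptar,\Ppair)\le C/\Omega .
\]
The species, rules and rate constants depend on neither $\Omega$ nor $x_0$. With probability $1-O(1/\Omega)$, all hidden populations stay between $\Omega/C$ and $C\Omega$ on $[0,T]$.
\end{thm}

\begin{proof}[Proof sketch]
Label $v$ fires at a rate proportional to a \emph{trigger} population $Y_v$. Signed \emph{registers} follow functions of $x$ and steer the triggers along $h(x)$. An observer who sees event $v$ revises the estimate of the hidden state for two reasons: the event changes the state, and it is evidence that $Y_v$ was large. We make the total revision equal to the change in the target.

A target event may lower many rates at once, while our rule consumes only one trigger. We therefore let the triggers compete. They become negatively correlated and less variable than Poisson, so that consuming one lowers the estimates of all. Random production then raises each estimate to the required value. The second reactant, a \emph{coin}, selects the products.

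The right distribution of coins depends on the filter covariance, so further species must compute that covariance. Their own noise would ordinarily enter it and make the construction circular. To prevent this, silent rules produce the complement of whatever the labelled rule produces. The drift of the triggers and registers then ignores the coins, and their covariance equation closes. The supplementary material has the full proof.
\end{proof}

For scale, $1/\Omega$ is also the order of $d_H^2$ between Poisson processes with rates $\Omega$ and $\Omega+1$.

\begin{cor}\label{cor:test}
Consider $n$ independent experiments with prescribed initial conditions in $\mathcal X_0$, observed through any function of their logs, with or without measurement noise. Every test between the target and the network of Theorem~\ref{thm:main} has error probabilities that sum to at least $1-\sqrt{Cn/\Omega}$.
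\end{cor}

\begin{proof}
The quantity $d_H^2$ is subadditive over products. Total variation is at most $d_H$ and does not increase when data are processed. The two errors sum to at least one minus the total variation.
\end{proof}

\subsection{Matching Event Logs through the Kalman Gain}

Take a pairwise network. We allow a conserved total to be fixed at $\Omega$, and then drop one of its species from the state. Let $z\in\Z^d$ list the remaining populations. Let $\mathcal O\subset\R^d$ be the open set of values of $z/\Omega$ at which all populations, including the dropped one, are positive. Rule $r$ changes $z$ by $s_r$ at rate $\Omega b_r^\Omega(z/\Omega)$. Here $b_r^\Omega$ is a polynomial of degree at most two, and $b_r^\Omega=b_r+O(1/\Omega)$ coefficientwise. Put
\[
F=\sum_r b_rs_r,\qquad J=DF,\qquad Q=\sum_r b_rs_rs_r^\top .
\]
Suppose that the total rate of each label is a fixed linear function:
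\begin{equation}\label{eq:linear}
\sum_{r\in v}b_r^\Omega(m)=\ell_v\cdot m .
\end{equation}
The gain of the extended Kalman filter for the log, and the deterministic limits of its mean and covariance, are given by
\begin{align}
&G_v(m,P)=\frac{\sum_{r\in v}b_r(m)s_r+P\ell_v}{\ell_v\cdot m},\label{eq:gain}\\
&\dot m=F(m),\qquad \dot P=JP+PJ^\top+Q-\sum_v(\ell_v\cdot m)\,G_vG_v^\top .\label{eq:riccati}
\end{align}
The two terms in Eq.~\ref{eq:gain} are the two reasons for revising the estimate. The next theorem says that it suffices to match the gain along deterministic paths, in a group of coordinates whose drift is closed.

\begin{thm}\label{thm:gain}
Assume Eq.~\ref{eq:linear}. Suppose there are a linear map $\pi m=(u,y)\in\R^K\times\R^V$ with $y_v=\ell_v\cdot m$, a polynomial vector field $F^\circ$, and a smooth map $\Phi=(\phi,h)$ on $(0,\infty)^M$ such that:
\begin{enumerate}
\item[(i)] $\pi F(m)=F^\circ(\pi m)$ and $F^\circ(\Phi(x))=D\Phi(x)Sh(x)$ for all $m$ and $x$;
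\item[(ii)] for each $x_0\in\mathcal X_0$, Eq.~\ref{eq:riccati} has a solution on $[0,T]$, continuous in $x_0$, with $m(t)\in\mathcal O$, $P(t)\succ0$ and
\[
\pi m(t)=\Phi(x(t)),\qquad \pi G_v(m(t),P(t))=D\Phi(x(t))\delta_v\quad\text{for all }v .
\]
\end{enumerate}
Then there is a compact $E\subset\mathcal O$ with the following property. Start the network from the density of $\mathcal N(\Omega m(0),\Omega P(0))$, restricted to $\Z^d\cap\Omega E$ and normalized. Uniformly in $x_0$, we have $d_H^2(\Ptar,\Ppair)=O(1/\Omega)$, and the state leaves $\Omega E$ by time $T$ with probability $O(1/\Omega)$.
\end{thm}

The proof is in the supplementary material. To build a network meeting these conditions, we apply the following known lemma twice. A \emph{monomial} may have arbitrary real exponents, and a \emph{signomial} is a finite linear combination of monomials.

\begin{lem}[\cite{brenig}]\label{lem:lv}
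Let $\dot w=f(w)$ be a signomial system on a positive orthant. Every finite set of monomials lies in a finite set $\mathcal M$ of monomials such that $\dot\mu/\mu$ is in the linear span of $\mathcal M$ for each $\mu\in\mathcal M$.
\end{lem}

\begin{proof}
Add the monomials occurring in the functions $f_i/w_i$. If $\mu=\prod_i w_i^{a_i}$, then $\dot\mu/\mu=\sum_i a_if_i/w_i$.
\end{proof}

\section{Examples}

In this section, we use two one-species targets to examine two points. Matching the rate equation is not sufficient, and the error in Theorem~\ref{thm:main} cannot in general be made zero.

\subsection{Noise exposes catalytic hidden populations}

The usual implementation of a quadratic differential equation gives each term its own rule, which changes a single species. Such networks are covered by the next statement.

\begin{prop}\label{prop:naive}
Let the target be $3X\to2X$, with $h(x)=cx^3$ and $x_0>0$. Take a fixed pairwise network that has $X$ as a species, and in which every labelled rule lowers $X$ by one and changes nothing else. Suppose that $\sqrt\Omega\,(Z(0)/\Omega-m_0)$ has a possibly degenerate Gaussian limit, where the $X$-coordinate of $m_0$ is $x_0$. Then $\liminf_{\Omega\to\infty} d_H(\Ptar,\Ppair)>0$.
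\end{prop}

\begin{proof}
Let $\nu$ be the sum of $b_r$ over the labelled rules. We use Kurtz's law of large numbers and central limit theorem \cite[Chapter 11]{ek}. On a short time interval, $N(t)/\Omega\to\int_0^t\nu$. The fluctuations of $Z$ and $N$, divided by $\sqrt\Omega$, converge to
\[
\zeta(t)=\zeta(0)+\int_0^tJ\zeta+\sum_rs_rB_r(t)
\qquad\text{and}\qquad
\sum_{r\ \rm labelled}B_r(t)+\int_0^t\nabla\nu\cdot\zeta .
\]
The $B_r$ are Gaussian martingales with variances $\int_0^tb_r$, independent of each other and of $\zeta(0)$. We may assume that $\nu(m(t))=h(x(t))$ on this interval, since otherwise the law of large numbers separates the models. If $P_0$ is the covariance of $\zeta(0)$, the limiting variance of the count is
\[
\int_0^th+t^2\bigl(-\nu\,\partial_x\nu+\nabla\nu^\top P_0\nabla\nu\bigr)\big|_{m_0}+O(t^3).
\]
The polynomial $\nu$ has non-negative coefficients and degree at most two, so $x\,\partial_x\nu\le2\nu$. The bracket is therefore at least $-2h(x_0)^2/x_0$. For the target it equals $-3h(x_0)^2/x_0$. For small $t>0$, the same statistic thus has different limit laws in the two models.
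\end{proof}

\subsection{Exact reproduction is impossible}

\begin{prop}\label{prop:exact}
Fix $\Omega$. Let the target be $3X\rightleftharpoons4X$ with falling-factorial rates and integer $X(0)\ge3$. No pairwise network with a finitely supported initial distribution has $\Ppair=\Ptar$.
\end{prop}

\begin{proof}
Let $p_n(t)$ be the probability that the first $n$ entries of the log are births and occur by time $t$. In the target, $\lim_{t\downarrow0}n!\,t^{-n}p_n(t)$ is the product of the first $n$ birth rates. This is at least $c^n(n!)^3$ for some $c>0$.

In a pairwise network, the total rate after $i$ transitions is at most $C(i+1)^2$. Paths with at least $n+1$ transitions by time $t$ have probability $O(t^{n+1})$, so silent rules do not contribute to the limit. The limit is therefore at most $C^n(n!)^2$. These bounds are incompatible for large $n$.
\end{proof}

\section{Conclusions}

We showed that every mass-action system has a pairwise counterpart with fixed rate constants and nearly the same event log. Unless the number of experiments is comparable to the population size, evidence for a hyper-edge must therefore rest on a restriction of the hidden populations, or on information beyond the log.

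The construction has limits. The network is very large, it depends on $T$ and $\mathcal X_0$, and its initial distribution is tuned to $x_0$. The theorem does not cover small populations or interventions during an experiment. We do not know whether a fixed network can always achieve a smaller order of error than $1/\Omega$.

\section*{Broader Impact}

Learned production rules are easily read as mechanisms. Our result gives a reason to report assumptions about unobserved populations whenever a group interaction is inferred. It does not show that the constructed network is a plausible explanation of any real system.

\begin{thebibliography}{99}
\bibitem{brenig} L.~Brenig and A.~Goriely. Universal canonical forms for time-continuous dynamical systems. \emph{Physical Review A}, 40, 1989.
\bibitem{bronstein} L.~Bronstein and H.~Koeppl. Marginal process framework: A model reduction tool for Markov jump processes. arXiv:1805.07118, 2018.
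\bibitem{burke} P.~J. Burke. The output of a queuing system. \emph{Operations Research}, 4, 1956.
\bibitem{calleja} V.~Calleja-Solanas, S.~Lamata-Ot\'in, C.~G\'omez-Ambrosi, J.~G\'omez-Garde\~nes, and S.~Meloni. Higher-order interactions in ecology can be hidden in plain sight. arXiv:2605.06301, 2026.
\bibitem{enciso} G.~Enciso, R.~Erban, and J.~Kim. Identifiability of stochastically modelled reaction networks. arXiv:2006.02272, 2020.
\bibitem{ek} S.~N. Ethier and T.~G. Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.
\bibitem{faul} L.~Faul, L.~Hoessly, and P.~Xia. Identifiability of SDEs for reaction networks. arXiv:2505.07638, 2025.
\bibitem{kerner} E.~H. Kerner. Universal formats for nonlinear ordinary differential systems. \emph{Journal of Mathematical Physics}, 22, 1981.
\bibitem{lindquist} A.~Lindquist and G.~Picci. \emph{Linear Stochastic Systems}. Springer, 2015.
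\bibitem{oishi} K.~Oishi and E.~Klavins. Biomolecular implementation of linear I/O systems. \emph{IET Systems Biology}, 5, 2011.
\bibitem{perez} F.~J. P\'erez-Reche. Higher-order interactions in complex systems: Mechanisms, behaviour, representation and reducibility. arXiv:2609.20142, 2026.
\bibitem{plesa} T.~Plesa. Stochastic approximations of higher-molecular by bi-molecular reactions. arXiv:1811.02766, 2018.
\bibitem{noise} T.~Plesa, K.~C. Zygalakis, D.~F. Anderson, and R.~Erban. Noise control for molecular computing. \emph{Journal of the Royal Society Interface}, 15, 2018.
\bibitem{rogers} L.~C.~G. Rogers and J.~W. Pitman. Markov functions. \emph{Annals of Probability}, 9, 1981.
\bibitem{shen} Y.~Shen, F.~Yang, M.~Gao, and W.~Dong. Learning individual interactions from population dynamics with discrete-event simulation model. arXiv:2205.02332, 2022.
\bibitem{snyder} D.~L. Snyder. Filtering and detection for doubly stochastic Poisson processes. \emph{IEEE Transactions on Information Theory}, 18, 1972.
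\bibitem{wilhelm} T.~Wilhelm. Chemical systems consisting only of elementary steps -- a paradigma for nonlinear behavior. \emph{Journal of Mathematical Chemistry}, 27, 2000.
\end{thebibliography}

\newpage
\section*{Supplementary Material}

\subsection*{Proof of Theorem~\ref{thm:gain}}

In this section, we generate a third law $\Pfil$ on logs from an approximate filter and compare it with both models. The filter keeps three cumulants, which is what gives an error of order $1/\Omega$. Throughout, $\Omega$ is large and constants are uniform in $x_0\in\mathcal X_0$ and $t\le T$. A quantity is \emph{negligible} if it is $O(\Omega^{-n})$ for every $n$.

\paragraph{Step 1: the filter.}
Its state is a real polynomial
\[
\psi(\theta)=m_\psi\cdot\theta+\tfrac12\theta^\top P_\psi\theta+\psi_3(\theta),
\]
where $\psi_3$ is homogeneous of degree three. Write $\nu_v=\ell_v\cdot m_\psi$. For a polynomial $b$ of degree at most two, put
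\begin{equation}\label{eq:symbol}
b[\psi]=e^{-\Omega\psi}\,b(\nabla_\theta/\Omega)\,e^{\Omega\psi}
=b(\nabla\psi)+\frac1{2\Omega}\operatorname{tr}(\nabla^2b\,\nabla^2\psi).
\end{equation}
Define
\[
\Theta_0=\sum_{r\ \rm silent}b_r^\Omega[\psi](e^{\theta\cdot s_r}-1)-\sum_v\ell_v\cdot(\nabla\psi-m_\psi),
\qquad
\Theta_v=\frac1{\nu_v}\sum_{r\in v}b_r^\Omega[\psi]e^{\theta\cdot s_r}.
\]
Then $\Theta_0(0)=0$, and Eq.~\ref{eq:linear} gives $\Theta_v(0)=1$. Let $\mathcal T$ take the Taylor polynomial of degree three at $\theta=0$. The filter starts from $(m_\psi,P_\psi,\psi_3)=(m(0),P(0),0)$. It follows $\dot\psi=\mathcal T\Theta_0$ between entries of the log, and at an entry with label $v$ it jumps to
\[
\psi^v=\psi+\Omega^{-1}\mathcal T\log\Theta_v .
\]
Since $\nabla\Theta_v(0)=G_v(m_\psi,P_\psi)+O(1/\Omega)$, the jump of $m_\psi$ is $G_v/\Omega+O(\Omega^{-2})$.

\paragraph{Step 2: its deterministic limit.}
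If label $v$ arrives with intensity $\Omega\nu_v$, the drift of $\psi$, including the mean effect of its jumps, is $\mathcal T(\Theta_0+\sum_v\nu_v\log\Theta_v)$. By Eq.~\ref{eq:linear}, this equals
\[
\mathcal T\Bigl(\sum_rb_r^\Omega[\psi](e^{\theta\cdot s_r}-1)
-\frac12\sum_v\nu_v(\Theta_v-1)^2+\frac13\sum_v\nu_v(\Theta_v-1)^3\Bigr).
\]
Drop the $O(1/\Omega)$ terms. The linear part is then $F\cdot\theta$, and the quadratic part is
\[
\theta^\top JP_\psi\theta+\tfrac12\theta^\top Q\theta-\tfrac12\sum_v\nu_v(G_v\cdot\theta)^2 .
\]
These give Eq.~\ref{eq:riccati}. The cubic part is affine in $\psi_3$. Hence the limiting equation has a solution $\bar\psi_t$ on $[0,T]$ whose first two coefficients are $m(t)$ and $P(t)$.

Put $\hat x_t=x_0+SN(t)/\Omega$, $w_t=(\hat x_t,\psi_t)$ and $\bar w_t=(x(t),\bar\psi_t)$. By compactness, we can choose $\varrho>0$ and a compact $E\subset\mathcal O$ such that the following holds within distance $2\varrho$ of the paths $\bar w$. The first component lies in a compact subset of the positive orthant, $\nu_v\ge\varrho$, $P_\psi\succeq\varrho I$, and the ball of radius $\varrho$ around $m_\psi$ lies in $E$. Let $\tau$ be the first time at which $|w_t-\bar w_t|\ge\varrho$.

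Define $\Pfil$ by using the intensities $\Omega\nu_v$ up to $\tau$ and the target intensities afterwards. All expectations below refer to $\Pfil$. Up to $\tau$, the process $w$ has jumps $O(1/\Omega)$ at rate $O(\Omega)$. Its drift is a smooth vector field plus $O(1/\Omega)$. The path $\bar w$ follows that field, because $\ell_v\cdot m(t)=h_v(x(t))$. Doob's and Gronwall's inequalities give
\begin{equation}\label{eq:lln}
\mathbf E\sup_{t\le T\wedge\tau}|w_t-\bar w_t|^2=O(1/\Omega),\qquad \Pfil(\tau\le T)=O(1/\Omega).
\end{equation}

\paragraph{Step 3: the filter nearly solves the forward equations.}
Let $\Xi$ be a smooth function on $\R^d$ that is bounded together with each of its derivatives, uniformly in $\Omega$, and satisfies $\Xi(\theta)=O(|\theta|^j)$ at zero. For $\psi$ in the neighborhood above and every $n$, we have
\begin{equation}\label{eq:fourier}
\Bigl|\int\Xi(\theta)e^{\Omega\psi(i\theta)-i\theta\cdot z}\,d\theta\Bigr|
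\le C_n\,\Omega^{-(d+j)/2}\Bigl(1+\frac{|z-\Omega m_\psi|}{\sqrt\Omega}\Bigr)^{-n}.
\end{equation}
To see this, substitute $\theta=\vartheta/\sqrt\Omega$. The functions
\[
\Omega^{j/2}\,\Xi(\vartheta/\sqrt\Omega)\exp\bigl(-\tfrac12\vartheta^\top P_\psi\vartheta-i\psi_3(\vartheta)/\sqrt\Omega\bigr)
\]
form a bounded set in Schwartz space, and so do their Fourier transforms. In particular, the left side of Eq.~\ref{eq:fourier} sums to $O(\Omega^{-j/2})$ over $z\in\Z^d$. The sum is negligible if $\Xi$ vanishes on a fixed neighborhood of zero.

Fix a smooth even function $\chi$, supported in $(-\pi,\pi)^d$ and equal to one near zero. Define
\[
f_\psi(z)=(2\pi)^{-d}\int\chi(\theta)e^{\Omega\psi(i\theta)-i\theta\cdot z}\,d\theta,\qquad z\in\Z^d .
\]
This real function may take negative values. It has sum one and bounded $\ell^1$ norm. Its $\ell^1$ norm outside $\Omega E$ is negligible, even with polynomial weights. Applying Eq.~\ref{eq:fourier} to $1-\chi$ shows that at time zero it differs negligibly in $\ell^1$ from the initial distribution in the theorem.

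Extend the rates $a_r(z)=\Omega b_r^\Omega(z/\Omega)$ to $\Z^d$ as polynomials, and put
\begin{align*}
\mathcal L_0f(z)&=\sum_{r\ \rm silent}\bigl[(a_rf)(z-s_r)-(a_rf)(z)\bigr]-\sum_v(\ell_v\cdot z)f(z),\\
\mathcal L_vf(z)&=\sum_{r\in v}(a_rf)(z-s_r).
\end{align*}
With the dot denoting the derivative between entries of the log, we claim that
\begin{equation}\label{eq:residual}
\Bigl\|\dot f_\psi-\mathcal L_0f_\psi-\Omega\sum_v\nu_vf_\psi\Bigr\|_1=O(1/\Omega),\qquad
\bigl\|\Omega\nu_vf_{\psi^v}-\mathcal L_vf_\psi\bigr\|_1=O(1/\Omega).
\end{equation}
Take Fourier series and use Eq.~\ref{eq:symbol}. Terms in which a derivative falls on $\chi$ are negligible. What remains is $\Omega\chi(\theta)e^{\Omega\psi(i\theta)}$ multiplied, respectively, by
\[
(\mathcal T\Theta_0-\Theta_0)(i\theta)\qquad\text{and}\qquad
\nu_v\bigl(e^{\mathcal T\log\Theta_v}-\Theta_v\bigr)(i\theta).
\]
Both factors are $O(|\theta|^4)$ and have uniformly bounded derivatives on the support of $\chi$. Eq.~\ref{eq:fourier} with $j=4$ proves the claim.

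\paragraph{Step 4: comparison with the pairwise network.}
Fix a measurable set $\mathcal S$ of logs. Given the log up to time $t$, restart the network from $z$. Let $H_t(z)$ be the probability that it stays in $\Omega E$ on $[t,T]$ and that the completed log belongs to $\mathcal S$. Set $H_t=0$ outside $\Omega E$. Let $H_t^v$ be the same function after the entry $(t,v)$ is appended. Conditioning on the first transition shows that $H_t$ is absolutely continuous between entries, with
\[
\dot H_t+\mathcal L_0^*H_t+\sum_v\mathcal L_v^*H_t^v=0\qquad\text{on }\Z^d\cap\Omega E .
\]
Put $\Psi_t=\langle f_{\psi_t},H_t\rangle$. Under $\Pfil$ and before $\tau$, its drift is
\[
\Bigl\langle\dot f_\psi-\mathcal L_0f_\psi-\Omega\sum_v\nu_vf_\psi,\,H_t\Bigr\rangle
+\sum_v\bigl\langle\Omega\nu_vf_{\psi^v}-\mathcal L_vf_\psi,\,H_t^v\bigr\rangle,
\]
up to a negligible contribution from $z\notin\Omega E$. Since $H_t$ and $H_t^v$ take values in $[0,1]$, Eq.~\ref{eq:residual} gives $\mathbf E\Psi_{T\wedge\tau}=\Psi_0+O(1/\Omega)$.

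The variable $\Psi_{T\wedge\tau}$ is bounded, and on $\{\tau>T\}$ it differs negligibly from the indicator of $\mathcal S$. Using Eq.~\ref{eq:lln}, we obtain
\[
\Pfil(\mathcal S)=\Pr(\text{the network stays in }\Omega E\text{ and its log is in }\mathcal S)+O(1/\Omega),
\]
uniformly in $\mathcal S$. Taking $\mathcal S$ to be the set of all logs shows that the network leaves $\Omega E$ with probability $O(1/\Omega)$. Hence the total variation between $\Pfil$ and $\Ppair$ is $O(1/\Omega)$. Since $d_H^2$ is at most twice the total variation, $d_H^2(\Pfil,\Ppair)=O(1/\Omega)$.

\paragraph{Step 5: comparison with the target.}
Let $e_t=\pi m_{\psi_t}-\Phi(\hat x_t)$, so that $e_0=0$. By condition (i), its drift before $\tau$ is
\[
F^\circ(\Phi(\hat x_t)+e_t)-\sum_v\nu_vD\Phi(\hat x_t)\delta_v+O(1/\Omega)=O(|e_t|+1/\Omega),
\]
where we used that $\nu_v-h_v(\hat x_t)$ is a coordinate of $e_t$. Its jump at label $v$ is
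\[
\Omega^{-1}\bigl[\pi G_v(m_\psi,P_\psi)-D\Phi(\hat x)\delta_v+O(1/\Omega)\bigr].
\]
By condition (ii), the bracket is $O(|w-\bar w|+1/\Omega)$. Jumps occur at rate $O(\Omega)$, so Eq.~\ref{eq:lln} shows that the martingale part of $e$ has second moment $O(\Omega^{-2})$. Doob's and Gronwall's inequalities give
\[
\mathbf E\sup_{t\le T\wedge\tau}|e_t|^2=O(\Omega^{-2}).
\]
Before $\tau$, the intensities $\hat\lambda_v=\Omega\nu_v$ and $\lambda_v=\lambda_v^\Omega(\Omega\hat x)$ are both of order $\Omega$. By Eq.~\ref{eq:target} they differ by $O(\Omega|e|+1)$. After $\tau$ they agree. The likelihood formula for point processes now yields
\begin{align*}
\mathrm{KL}(\Pfil\,\|\,\Ptar)
&=\mathbf E\int_0^{T\wedge\tau}\sum_v\Bigl(\hat\lambda_v\log\frac{\hat\lambda_v}{\lambda_v}-\hat\lambda_v+\lambda_v\Bigr)dt\\
&\le\mathbf E\int_0^{T\wedge\tau}\sum_v\frac{(\hat\lambda_v-\lambda_v)^2}{\lambda_v}\,dt=O(1/\Omega).
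\end{align*}
The bound $d_H^2\le\mathrm{KL}$ and the triangle inequality for $d_H$ finish the proof. \qed

\subsection*{Proof of Theorem~\ref{thm:main} through Theorem~\ref{thm:gain}}

In this section, we build a network satisfying conditions (i) and (ii). This suffices, because bounded values of $\Omega$ are covered by enlarging $C$.

Let $\mathcal X$ be the compact set swept out on $[0,T]$ by the solutions starting in $\mathcal X_0$. Choose $0<h_-\le h_+$ with $h_-\le h_v\le h_+$ on $\mathcal X$. Write $\sigma(y)=\sum_vy_v$ and $\Lambda=\diag h(x)$. A dot on a function of $x$ is its derivative along the rate equation, and $\|\cdot\|$ is the Frobenius norm. We choose constants in the order $\gamma,\Gamma,\varepsilon,\eta,k,L$. None depends on $\Omega$ or $x_0$.

\paragraph{Step 1: competition and registers.}
For small $\gamma>0$, put $A=\Lambda^{-1}+\gamma h\mathbf 1^\top$ and let the symmetric matrix $D^*(x)$ solve
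\[
AD^*+D^*A^\top=2\gamma hh^\top .
\]
Uniformly on $\mathcal X$,
\[
D^*_{vw}=\frac{2\gamma h_vh_w}{h_v^{-1}+h_w^{-1}}+O(\gamma^2).
\]
We can therefore fix $\gamma$, and then $a,\rho>0$, so that on $\mathcal X$
\begin{equation}\label{eq:gamma}
A+A^\top\succeq2aI,\qquad h_v^{-1}-\gamma\sigma(h)>0,\qquad 3\rho\le D^*_{vw}/h_v\le1-3\rho .
\end{equation}
Since $A\Lambda=I+\gamma hh^\top$, we also have
\begin{equation}\label{eq:lyap}
A(\Lambda-D^*)+(\Lambda-D^*)A^\top=2I .
\end{equation}
In particular $\Lambda-D^*=2\int_0^\infty e^{-sA}e^{-sA^\top}ds$ is positive definite.

Put $\phi_v=h_v^{-1}-\gamma\sigma(h)$ for $v\le V$. Apply Lemma~\ref{lem:lv} to the rate equation, starting from $1$, $h_v$, $h_v^{-1}$, $h_w/h_v$ and the monomials in $\dot h_v/h_v$, for all $v,w$. Call the resulting monomials $\phi_{V+1},\dots,\phi_K$. All the $\phi_j$ are positive on $\mathcal X$, and
\[
\dot\phi_j=R_j(\phi),\qquad j=1,\dots,K,
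\]
for polynomials $R_j$ of degree at most two. Write $R_j(u^+-u^-)=R_j^+(u^+,u^-)-R_j^-(u^+,u^-)$, where $R_j^\pm$ have non-negative coefficients and degree at most two.

Let $\Phi=(\phi,h)$ and $\Delta_v=D\Phi\,\delta_v=(\Delta_v^u,\Delta_v^y)$. Fix $\Gamma,\varepsilon>0$ so that, on $\mathcal X$ and for all indices,
\begin{equation}\label{eq:Gamma}
\Gamma\ge2\bigl(|\Delta^u_{vj}|+1/h_-\bigr),\qquad \varepsilon|\Delta^y_{vw}|\le\rho .
\end{equation}
By the choice of monomials, there are linear forms $l_v$ with
\[
l_v(\phi)=\frac{\dot h_v}{h_v}-\frac{\sigma(h)-h_v}{\varepsilon h_v}.
\]

\paragraph{Step 2: the rules.}
Let $L$ be a positive integer. We use three groups of species.
\begin{itemize}
\item Triggers $Y_v$, for $v\le V$, have populations $\varepsilon\Omega y_v$.
\item Registers $U_j^\pm$, for $j\le K$, have populations $(L/\Gamma)\Omega u_j^\pm$. We put $u=u^+-u^-$, and write $U_j[1]=U_j^+$ and $U_j[0]=U_j^-$.
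\item Coins $C_\omega$ have populations $\Omega\xi_\omega$. The type $\omega$ ranges over all arrays of bits $\omega_{vw}$ and $\omega_{vji}$, where $v,w\le V$, $j\le K$ and $i\le L$. Every rule will conserve the number of coins, which we fix at $\Omega$.
\end{itemize}
For all $v,\omega,j,i$ we include the following rules, each with rate constant $1/\varepsilon$:
\begin{align}
Y_v+C_\omega&\to C_\omega+\sum_w\omega_{vw}Y_w+\sum_{j',i'}U_{j'}[\omega_{vj'i'}]&&\text{(label $v$)},\label{eq:r1}\\
Y_v+C_\omega&\to Y_v+C_\omega+\sum_w(1-\omega_{vw})Y_w&&\text{(silent)},\label{eq:r2}\\
Y_v+C_\omega&\to Y_v+C_\omega+U_j[1-\omega_{vji}]&&\text{(silent)}.\label{eq:r3}
\end{align}
The first two are included once for each $(v,\omega)$, and the third once for each $(v,\omega,j,i)$. Each fires at rate $\Omega y_v\xi_\omega$. No other rule will be labelled, so label $v$ has total rate $\Omega y_v$ and Eq.~\ref{eq:linear} holds.

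For fixed $(v,\omega)$, these rules together remove one $Y_v$, add one of each trigger, and add $L$ of each register species. Their contribution to the drift is therefore $(\sigma(y)-y_v)/\varepsilon$ for $y_v$ and $\Gamma\sigma(y)$ for $u_j^\pm$, \emph{whatever the coin fractions are}. We add silent rules so that the full rate equations become
\begin{align}
\dot u_j^\pm&=\Gamma\sigma(y)+R_j^\pm(u^+,u^-)-ku_j^+u_j^-,\label{eq:u}\\
\dot y_v&=\frac{\sigma(y)-y_v}{\varepsilon}+y_vl_v(u)+L\bigl(1-\gamma y_v\sigma(y)-y_vu_v\bigr).\label{eq:y}
\end{align}
The terms containing $k$ come from $U_j^++U_j^-\to\emptyset$. For the other new terms, substitute $u=u^+-u^-$ and expand, keeping the last two summands of Eq.~\ref{eq:y} separate. Give each monomial its own rule. Its reactants are the factors of the monomial, and it changes only the species in question, by $+1$ or $-1$. This is possible because each negative monomial in these summands contains $y_v$. All rules have at most two reactants, and their rate constants do not involve $\Omega$.

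Let $\pi$ map the scaled state to $(u,y)$. Then $\dot u=R(u)$ and Eq.~\ref{eq:y} form a closed polynomial system $F^\circ$. At $(u,y)=\Phi(x)$, the term multiplied by $L$ vanishes and the other two terms add up to $\dot h_v$. This proves condition (i), since the rules added in Step 5 will change neither triggers nor registers.

Along $(u,y)=\Phi(x(t))$, the vector $\varsigma=u^-$ satisfies
\begin{equation}\label{eq:rail}
\dot\varsigma_j=\Gamma\sigma(h)+R_j^-(\phi+\varsigma,\varsigma)-k\varsigma_j(\phi_j+\varsigma_j).
\end{equation}
Fix $\eta\in(0,1]$ with $\sqrt V\,h_+\eta/a\le\rho h_-/2$, and set $\varsigma_j(0)=\eta$. Choose $k$ so that $k\eta^2$ exceeds the sum of the first two terms of Eq.~\ref{eq:rail} on $\mathcal X\times[0,\eta]^K$. On this set the derivative is negative at $\varsigma_j=\eta$ and positive at $\varsigma_j=0$. Thus $0<\varsigma_j(t)\le\eta$ on $[0,T]$. Only $L$ remains to be chosen, and the constants in the next two steps do not depend on it.

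\paragraph{Step 3: the covariance equation.}
Suppose for now that the bits are independent under $\xi$, that $\omega_{vw}$ has mean $q_{vw}$, and that $\omega_{vji}$ has mean $p_{vj}$. The mean jump $g_v=(g_v^u,g_v^y)$ of $\Omega(u,y)$ at label $v$ is given by
\[
g^u_{vj}=\Gamma(2p_{vj}-1),\qquad g^y_{vw}=(q_{vw}-\mathbf 1_{v=w})/\varepsilon .
\]
Along the deterministic path, write $\pi Q\pi^\top=\sum_vh_vg_vg_v^\top+W$. The matrix $W$ collects the second moments of the silent jumps and the covariances of the labelled jumps. No silent rule changes both $u$ and $y$, and the bits in Eq.~\ref{eq:r1} are independent. Hence $W_{uy}=0$. For $p,q\in[0,1]$, the diagonal blocks are
\begin{align*}
W_{uu}&=\frac1L\diag_j\Bigl(\Gamma(R_j^++R_j^-)+\Gamma^2\sum_vh_v\bigl(1+4p_{vj}(1-p_{vj})\bigr)\Bigr)=O(1/L),\\
W_{yy}&=\frac L\varepsilon\diag_v\bigl(1+\gamma h_v\sigma(h)+h_v(\phi_v+2\varsigma_v)\bigr)+O(1)
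=\frac{2L}\varepsilon\diag_v(1+h_v\varsigma_v)+O(1).
\end{align*}
The Jacobian $J^\circ=DF^\circ(\Phi(x))$ has blocks
\[
J^\circ_{uu}=O(1),\qquad J^\circ_{uy}=0,\qquad J^\circ_{yu}=O(L),\qquad J^\circ_{yy}=-LA+O(1).
\]
Condition (i) gives $\pi J=J^\circ\pi$. Let $\Pi=\pi P\pi^\top$, and let $\Pi_v$ be its column indexed by $y_v$. Then $\pi G_v=g_v+\Pi_v/h_v$, and Eq.~\ref{eq:riccati} projects to
\begin{equation}\label{eq:core}
\dot\Pi=J^\circ\Pi+\Pi J^{\circ\top}+W+\sum_vh_v\Bigl[g_vg_v^\top-\Bigl(g_v+\frac{\Pi_v}{h_v}\Bigr)\Bigl(g_v+\frac{\Pi_v}{h_v}\Bigr)^{\!\top}\Bigr].
\end{equation}
The gain condition in (ii) reads $g_v=\Delta_v-\Pi_v/h_v$. Define the matrix $D$ by $\varepsilon\Pi_{yy}=\Lambda-D$. The gain condition is then equivalent to
\begin{equation}\label{eq:pq}
p_{vj}=\frac12+\frac{\Delta^u_{vj}-\Pi_{u_jy_v}/h_v}{2\Gamma},\qquad
q_{vw}=\varepsilon\Delta^y_{vw}+\frac{D_{vw}}{h_v}.
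\end{equation}

\paragraph{Step 4: these numbers are probabilities.}
We now \emph{define} $\Pi(t)$ by substituting Eq.~\ref{eq:pq} into Eq.~\ref{eq:core}. The initial value is the positive definite matrix with $\Pi_{uu}=I/L$, $\Pi_{yu}=0$ and $D=D^*(x_0)$. Put
\[
n_1=\|\Pi_{uu}\|,\qquad n_2=\|\Pi_{yu}\|,\qquad n_3=\|D-D^*\| .
\]
Consider the solution while $n_2\le1$ and $n_3\le\rho h_-$. In this region, Eqs.~\ref{eq:gamma} and \ref{eq:Gamma} give
\begin{equation}\label{eq:range}
\tfrac14\le p_{vj}\le\tfrac34,\qquad \rho\le q_{vw}\le1-\rho .
\end{equation}
The last sum in Eq.~\ref{eq:core} equals $\sum_vh_v(g_vg_v^\top-\Delta_v\Delta_v^\top)$. It is $O(1)$, and its $uu$ block is $O(n_2)$. By Eq.~\ref{eq:lyap}, the matrix $\tilde D=D^*-D=\varepsilon\Pi_{yy}-(\Lambda-D^*)$ satisfies
\[
\frac{d}{dt}\tilde D=-L(A\tilde D+\tilde DA^\top)+2L\diag_v(h_v\varsigma_v)+O(Ln_2+1).
\]
Using $A+A^\top\succeq2aI$, the three blocks therefore give, almost everywhere,
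\begin{align*}
\dot n_1&\le C(n_1+n_2+1/L),\\
\dot n_2&\le-aLn_2+C(Ln_1+1),\\
\dot n_3&\le-2aLn_3+2L\sqrt V\,h_+\eta+C(Ln_2+1).
\end{align*}
The second inequality gives $n_2(t)\le C(\sup_{s\le t}n_1(s)+1/L)$. Substituting this into the first and applying Gronwall's inequality gives $n_1+n_2\le C/L$. The third inequality and the choice of $\eta$ then give $n_3\le\rho h_-/2+C/L$.

Fix $L$ so large that these bounds imply $n_2<1$ and $n_3<\rho h_-$. The solution can then neither leave the region nor blow up. It exists on $[0,T]$ for every $x_0\in\mathcal X_0$, and Eq.~\ref{eq:range} holds throughout.

\paragraph{Step 5: producing the coins.}
Let $\xi_\omega(t)>0$ be the product Bernoulli weights defined by Eq.~\ref{eq:pq}. The closed system for $(x,\varsigma,\Pi)$ is polynomial in $(\varsigma,\Pi)$, with coefficients that are signomials in $x$. The same is true of $\xi_\omega$ and, by the chain rule, of $\dot\xi_\omega$. Shift the entries of $\Pi$ by a common constant so that they are positive along all our solutions, and append the $\xi_\omega$ as coordinates. We obtain one signomial system whose relevant solutions $w(t)$ lie in a compact subset of a positive orthant.

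Single out a coin type $0$. Apply Lemma~\ref{lem:lv} to this system, starting from the monomials $\mu/\xi_0$ and $\mu/\xi_\omega$, where $\omega\ne0$ and $\mu$ occurs in $\dot\xi_\omega$. Introduce a species $B_\mu$ for each $\mu$ in the resulting set $\mathcal M$. Add the following silent rules, each with rate constant $|\kappa|$.
\begin{itemize}
\item For each term $\kappa\mu'$ of $\dot\mu/\mu$, add $B_\mu+B_{\mu'}\to2B_\mu+B_{\mu'}$ if $\kappa>0$, and $B_\mu+B_{\mu'}\to B_{\mu'}$ if $\kappa<0$.
\item For each $\omega\ne0$ and each term $\kappa\mu$ of $\dot\xi_\omega$, add $C_0+B_{\mu/\xi_0}\to C_\omega+B_{\mu/\xi_0}$ if $\kappa>0$, and $C_\omega+B_{\mu/\xi_\omega}\to C_0+B_{\mu/\xi_\omega}$ if $\kappa<0$.
\end{itemize}
No other rules change these species. Their rate equations are solved by giving $B_\mu$ the concentration $\mu(w(t))$ and $C_\omega$ the concentration $\xi_\omega(t)$. For $C_0$, this follows from $\sum_\omega\xi_\omega=1$. The network is now complete.

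\paragraph{Step 6: verification of condition (ii).}
Drop $C_0$ from the state. The concentrations in Step 5, together with $y=h(x(t))$, $u^-=\varsigma$ and $u^+=\phi+\varsigma$, give a solution $m(t)\in\mathcal O$ with $\pi m(t)=\Phi(x(t))$. Complete $(u,y)$ to a fixed linear coordinate system on $\R^d$. In these coordinates, take $P(0)$ to be block diagonal with blocks $\Pi(0)$ and $I$.

Put $\bar s_v=h_v^{-1}\sum_{r\in v}b_rs_r$. The full covariance equation in Eq.~\ref{eq:riccati} can be written as
\[
\dot P=\tilde JP+P\tilde J^\top+\tilde Q-\sum_v\frac{P\ell_v\ell_v^\top P}{h_v},\qquad
\tilde J=J-\sum_v\bar s_v\ell_v^\top,\qquad
\tilde Q=Q-\sum_vh_v\bar s_v\bar s_v^\top .
\]
The Cauchy--Schwarz inequality gives $\tilde Q\succeq0$. Replacing $\tilde J$ by $\tilde J-\frac12\sum_vP\ell_v\ell_v^\top/h_v$ absorbs the quadratic term, so variation of constants shows that $P\succ0$ as long as it exists. Discarding that term gives $\frac{d}{dt}\operatorname{tr}P\le C(1+\operatorname{tr}P)$. Hence $P$ exists on $[0,T]$. Both $m$ and $P$ depend continuously on $x_0$.

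By Step 3, $\pi P\pi^\top$ solves Eq.~\ref{eq:core} with the coefficients $g_v(t)$ and $W(t)$ supplied by the coins. The matrix $\Pi(t)$ of Step 4 solves the same equation with the same initial value, so the two agree. Therefore
\[
\pi G_v(m(t),P(t))=g_v+\Pi_v/h_v=D\Phi(x(t))\delta_v .
\]
This is condition (ii). Theorem~\ref{thm:gain} gives the Hellinger bound, and the compactness of $E\subset\mathcal O$ gives the bounds on the hidden populations. \qed

\end{document}
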